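# Dual Averaging Methods for Gradient Equilibrium at Optimal Regret with Curved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online algorithms that must keep both their regret and the sum of their gradients small. We assume losses that are Lipschitz, strongly convex and restoring near the decisions of a reference learner. The last two properties are needed only in conditional expectation. A dual averaging method then keeps the gradient sum within radius $b+O(\ln T)$ for $T$ rounds, with high probability, at an expected extra regret of $O(T/b^2)$. Gradient descent pays order $T/b$.

Our main result concerns linear prediction, where only the scalar loss is curved. Suppose the features lie in the unit ball of $\mathbf R^n$ and are known in advance or follow a known exogenous law. Then, against adaptively chosen outcomes, every coordinate of the gradient sum can be kept within $b+O(\ln(nT))$ at an extra regret of $O(1+T/b^2)$.

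For i.i.d. features and $\ln T\ll b\ll\sqrt T$, the price of confining the sum to $bK$, for any symmetric convex body $K$, is given by the principal Dirichlet eigenvalue of $K$. Our leading constant is the best possible. The method attaining it is a dynamic program. For known features and deterministic assumptions, a polynomial-time version loses one logarithmic factor.

**Keywords:** online optimization, dual averaging, gradient equilibrium, multiaccuracy, vector balancing, Dirichlet eigenvalue

## 1. Introduction

A batch solution of an unconstrained smooth learning problem has minimal loss, and its gradients over the data sum to zero. The second property has uses of its own. In least squares, it says that the residuals are orthogonal to every feature. In quantile regression with group indicators, its analogue says that every group receives the prescribed coverage.

For an online algorithm the two properties separate. The first becomes small regret. The second asks for a small *dual average*
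$$\bar g_t=\frac{s_t}{t},\qquad s_t=\sum_{\tau=1}^t g_\tau,$$
where $g_\tau$ is the subgradient met in round $\tau$. Xiao (2010, Theorem 1 and Corollary 2) bounds both quantities for dual averaging. On a convex set the regret is $O(\sqrt t)$, and $\|\bar g_t\|=O(1/\sqrt t)$ whenever a fixed interior point has nonnegative regret.

Angelopoulos et al. (2025) named the property $\bar g_t\to0$ *gradient equilibrium*. Under a restoring condition, gradient descent with stepsize of order $1/b$ keeps $\|s_t\|\le b$. Its regret is of order $T/b$, even for the loss $(w-y)^2/2$: a constant outcome drives $|s_t|$ to the reciprocal of the stepsize, while random outcomes cost a constant times the stepsize per round. At regret $O(\sqrt T)$, this again gives the dual average $T^{-1/2}$.

This paper determines how much regret a smaller dual average must cost. We consider two types of problems.

### 1.1 Online Optimization with Curved Losses

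In round $t$, a reference learner proposes $m_t\in\mathbf R^n$. We play $w_t=m_t+d_t$ with $\|d_t\|\le r$, and then meet a convex loss $f_t$ and a subgradient $g_t\in\partial f_t(w_t)$. The *extra regret* is
$$R_t=\sum_{\tau=1}^t\big(f_\tau(w_\tau)-f_\tau(m_\tau)\big).$$
Our regret against any comparator is $R_t$ plus that of the reference learner.

Let $\mathbf E_t$ denote expectation given everything up to and including $w_t$. We assume that there are known constants $G,\mu,r,a>0$ such that, whichever $d_t$ is chosen:

- **(C1)** $f_t$ is $G$-Lipschitz within distance $r$ of $m_t$, and $\|g_t\|\le G$.
- **(C2)** $\mathbf E_t[f_t(w_t)-f_t(m_t)]\le\langle \mathbf E_tg_t,d_t\rangle-\frac\mu2\|d_t\|^2$.
- **(C3)** If $\|d_t\|=r$, then $\langle\mathbf E_tg_t,d_t\rangle\ge ar$.

Condition (C2) is curvature. Condition (C3) says that a correction of full size overshoots. The *deterministic case* is the one in which both hold without expectations.

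We show that a gradient sum of size about $b$ costs only $O(1/b^2)$ per round. In particular, regret $O(\sqrt t)$ is compatible with a dual average of order $t^{-3/4}$.

### 1.2 Linear Prediction

Here a feature vector $x_t\in\mathbf R^n$ with $\|x_t\|\le1$ is revealed together with a reference prediction $m_t\in\mathbf R$. We predict $p_t=m_t+d_t$ with $|d_t|\le r$, and suffer a convex loss $\ell_t(p_t)$. The gradient is
$$g_t=e_tx_t,\qquad e_t\in\partial\ell_t(p_t).$$
The definition of $R_t$ and conditions (C1)–(C3) now refer to the scalar quantities $\ell_t,p_t,e_t$. Examples include:

- *Least squares.* If $\ell_t(p)=(p-y_t)^2/2$ and $|y_t-m_t|\le B$, we are in the deterministic case with $(G,\mu,r,a)=(3B,1,2B,B)$.
- *Logistic regression.* If $m_t$ and the conditional log-odds of the label lie in $[-B,B]$, the conditions hold with $G=1$, $r=2B+1$, and $\mu,a$ depending only on $B$.
- *Quantile regression.* Suppose the outcome has conditional density at least $\mu$ on $[m_t-r,m_t+r]$, and its target quantile is within $r/2$ of $m_t$. Then the conditions hold with $G=1$ and $a=\mu r/2$.

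This problem is harder, because each round lets us influence $s_t$ only along $x_t$. If the features are arbitrary and unannounced, no algorithm can guarantee a dual average of order below $T^{-1/2}$, whatever its regret (Proposition 8).

We call the features *exogenous* if the law of $x_t$ given the whole past depends only on $x_1,\dots,x_{t-1}$ and is known. This includes any sequence known in advance and any known i.i.d. law. The outcomes and reference predictions may still be chosen adaptively.

For exogenous features we obtain the price $O(1/b^2)$ in the $\ell_\infty$-norm, with no factor depending on $n$. For example, suppose each item on a known list belongs to at most $k$ of $n$ overlapping groups. Any bounded forecaster of arbitrary bounded outcomes can be corrected so that every group's cumulative residual stays $O(\sqrt k\,(b+\ln(nT)))$. The added squared loss is $O(1+T/b^2)$.

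### 1.3 Outline of Contents

Section 2 describes the methods, and Section 3 states their guarantees. Section 4 gives lower bounds and identifies the optimal price. Section 5 discusses earlier work, and Section 6 discusses limitations. Appendices A–D contain the longer proofs.

### 1.4 Notations and Generalities

The norm $\|\cdot\|$ is Euclidean, $s_0=0$, and $y_+=\max\{y,0\}$. The symbol $Z$ denotes a standard Gaussian vector, and $\xi,\xi_t$ denote independent fair signs. Taking $\|d_t\|=r$ in (C1)–(C3) gives the first two inequalities below, and the third follows from (C1):
$$a\le G,\qquad \mu r\le4G,\qquad R_t\ge-4G^2t/\mu. \tag{1}$$

Throughout, $K$ is a symmetric convex body containing the unit ball. Its norm is $\|\cdot\|_K$, and $\omega_K=\mathbf E\|Z\|_K$. A *profile* on $K$ is an even function $\varphi\in H_0^1(\operatorname{int}K)$ with $\int\varphi^2=1$. We set
$$J_\varphi=\int\nabla\varphi\,\nabla\varphi^T,\qquad \lambda(K,\Sigma)=\min_\varphi\ \operatorname{tr}(\Sigma J_\varphi)\quad(\Sigma\succ0).$$
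Thus $\lambda(K,\Sigma)$ is the principal Dirichlet eigenvalue of $-\operatorname{tr}(\Sigma\nabla^2)$ on $K$. Restricting to even functions loses nothing, since the principal eigenfunction is even.

For the cube $K=[-1,1]^n$, we have $\omega_K\le\sqrt{2\ln(2n)}$, and
$$\varphi(y)=\prod_{i=1}^n\cos\frac{\pi y^{(i)}}2\quad\text{gives}\quad J_\varphi=\frac{\pi^2}4I. \tag{2}$$

We write $X\preceq X'$ if $\mathbf EV(X)\le\mathbf EV(X')$ for every convex Lipschitz function $V$.

## 2. Dual Averaging around a Reference Learner

Both methods choose the correction $d_t$ as the negative slope of a convex potential at $s_{t-1}$. A nondecreasing sequence $b_t>0$ sets the tolerated size of $s_t$.

### 2.1 The Method for Curved Losses

Fix $\varepsilon\in(0,1]$ and put
$$\theta=e^{2\varepsilon},\qquad \rho_t=\frac{\pi^2\theta^2G^4}{8\mu b_t^2},\qquad k_t(y)=\frac{2\rho_t+\mu\min\{y,\varepsilon G/\mu\}^2}{\theta G^2}.$$
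Define the auxiliary function $h_t$ on $[0,r]$ by $h_t(0)=h_t'(0)=0$ and $h_t''=1/k_t$.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Compute $d_t=\arg\min_{\|d\|\le r}\big\{\langle s_{t-1},d\rangle+h_t(\|d\|)\big\}$.
> 2. Play $w_t=m_t+d_t$, receive $g_t$, and set $s_t=s_{t-1}+g_t$.

Each round costs $O(n)$ operations. The correction points along $-s_{t-1}$. Its length is
$$\frac{\pi\theta G^2}{2\mu b_t}\tan\frac{\pi\|s_{t-1}\|}{2b_t}$$
until this reaches $\varepsilon G/\mu$, after which it grows linearly in $\|s_{t-1}\|$. It is always capped at $r$.

### 2.2 The Method for Linear Prediction

Let the horizon $T$ be known. In round $t$ the method uses a convex potential $V_t$, which may depend on $x_1,\dots,x_t$ and on the feature law.

> **Algorithm 2.** For $t=1,\dots,T$:
> 1. Compute $c_t=\big(V_t(s_{t-1}+Gx_t)-V_t(s_{t-1}-Gx_t)\big)/(2G)$.
> 2. Let $d_t$ be the projection of $-c_t$ onto $[-r,r]$.
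> 3. Predict $p_t=m_t+d_t$, receive $e_t$, and set $s_t=s_{t-1}+e_tx_t$.

We use two choices of potential.

**The recursive potential.** Fix $K$, $\varepsilon\in(0,a/G]$ and $\delta\in(0,1)$, and let
$$\Lambda=\ln\frac{42T^3}{\varepsilon\delta},\quad \gamma=\frac{(1+\varepsilon)^3G\sqrt\Lambda}{\varepsilon},\quad F=\gamma\big(\omega_K+\sqrt{2\Lambda}\big),\quad M=\frac{6TG}{\mu\delta}.$$
Set $P_t(s)=M(\|s\|_K-b_t-F)_+$ and $W_{T+1}=0$. For $t=T,\dots,1$, define
$$\begin{aligned}
V_t(s)&=P_t(s)+\mathbf E\big[W_{t+1}(s)\mid x_1,\dots,x_t\big],\\
W_t(s)&=\min_{|u|\le\varepsilon G}\Big\{\frac{u^2}{2\mu}+\mathbf E_\xi V_t\big(s+(u+(1+\varepsilon)G\xi)x_t\big)\Big\}.
\end{aligned}\tag{3}$$
By induction, these functions are nonnegative, convex and $TM$-Lipschitz. The recursion contains no adversary. It describes steering a random walk at quadratic cost.

**The explicit potential.** Suppose the features are known in advance, and fix $b>0$. Let
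$$N=2(n+1)T,\quad \Lambda'=\ln(7NT),\quad \eta=\frac{8G^2\Lambda'}{b^2},\quad \alpha=\frac{2\Lambda'}b,\quad B_t=I-\eta x_tx_t^T.$$
A *test* is a pair $(\tau,v)$, where $1\le\tau\le T$ and $v$ is a signed coordinate vector or $\pm x_{\tau+1}$, with $x_{T+1}=0$. Counted with multiplicity, there are $N$ tests. For each test and $0\le t\le\tau$, put $v_t=B_{t+1}\cdots B_\tau v$ and
$$\Phi_t^{\tau,v}(s)=\exp\Big(\alpha\langle v_t,s\rangle-2\alpha^2G^2\sum_{j=1}^t\langle v_j,x_j\rangle^2\Big).$$
The potential is
$$V_t(s)=\frac{\eta}{2\mu}\|s\|^2+\frac{G^2}{\mu N}\sum_{(\tau,v):\,\tau\ge t}\Phi_t^{\tau,v}(s). \tag{4}$$
Applying $B_{t+1},\dots,B_T$ successively to $s_{t-1}$ and $x_t$ gives all the required inner products. A round therefore costs $O(nT)$ operations.

## 3. Bounds on the Regret and the Dual Average

Conditions (C1)–(C3) are assumed in Theorems 1, 3 and 5.

### 3.1 Curved Losses

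**Theorem 1.** *Algorithm 1 has the following properties.*

*(a) For every $t$,*
$$\mathbf ER_t\le e^{4\varepsilon}\,\frac{\pi^2G^4}{8\mu}\sum_{\tau=1}^t\frac1{b_\tau^2}.$$

*(b) For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,*
$$\|s_t\|\le b_t+\frac{31G}{\varepsilon^2}+\frac{G^2}a\Big(1+\ln\frac{2t^2}\delta\Big).$$

*(c) In the deterministic case, (a) holds without expectation, and (b) holds surely without the logarithm.*

The proof is in Appendix A.

**Corollary 2.** *Let the $f_t$ be $\mu$-strongly convex on $\mathbf R^n$, with $L$-Lipschitz gradients and minimizers in a known ball of radius $D$. For each $c\in(0,1/2)$, a deterministic algorithm has regret $O(t^{1-2c})$ against that ball and $\|\bar g_t\|=O(t^{c-1})$, for all $t$.*

**Proof.** Take as reference projected gradient descent on the ball with stepsizes $1/(\mu t)$. Its gradients have norm at most $G_0=2LD$, so its regret is $O((G_0^2/\mu)(1+\ln t))$ (Hazan et al., 2007). The deterministic conditions hold with $r=2G_0/\mu$, $a=G_0$ and $G=G_0+Lr$. Apply Theorem 1 with $b_t=t^c$. ∎

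### 3.2 Linear Prediction

The following is our main result.

**Theorem 3.** *Let the features be exogenous, and run Algorithm 2 with the potential (3).*

*(a) For every profile $\varphi$ on $K$,*
$$\mathbf ER_T\le(1+\varepsilon)^6\,\frac{G^4}{2\mu}\sum_{t=1}^T\frac{\mathbf E\,x_t^TJ_\varphi x_t}{b_t^2}+\frac{G^2}\mu.$$

*(b) With probability at least $1-\delta$, for all $t\le T$,*
$$\|s_t\|_K\le b_t+\frac{13G}\varepsilon\big(\Lambda+\omega_K\sqrt\Lambda\big).$$

*(c) In the deterministic case with features known in advance, (a) holds without expectations and (b) holds surely.*

The proof is in Appendix B. Substituting (2) gives the $\ell_\infty$ case.

**Corollary 4.** *In the setting of Theorem 3, take $K=[-1,1]^n$ and $b_t=b$. Then*
$$\mathbf ER_T\le(1+\varepsilon)^6\frac{\pi^2G^4T}{8\mu b^2}+\frac{G^2}\mu,$$
*and with probability at least $1-\delta$,*
$$\max_{t\le T}\|s_t\|_\infty\le b+O\Big(\frac G\varepsilon\ln\frac{2nT}{\varepsilon\delta}\Big).$$

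Thus $n$ coordinates can be controlled at the same leading price as one. For bounded least squares with known features, take $b=T^{1/4}$ and a reference learner with regret $O(\sqrt T)$. For every outcome sequence, the regret remains $O(\sqrt T)$ and
$$\|\bar g_T\|_\infty=O\big(T^{-3/4}+T^{-1}\ln(nT)\big).$$

The explicit potential achieves nearly the same guarantee in polynomial time.

**Theorem 5.** *Consider the deterministic case with features known in advance, and let $b\ge8G^2\Lambda'/a$. Algorithm 2 with the potential (4) satisfies, for all $t\le T$,*
$$\|s_t\|_\infty\le b,\qquad R_t\le\frac{G^2}\mu+\frac{16G^4\Lambda't}{\mu b^2}.$$

The proof is in Appendix C.

## 4. Lower Bounds

The bounds in this section apply to all algorithms, including randomized ones and ones that use corrections larger than $r$. The reference is $m_t=0$, so they also bound the ordinary regret against a fixed point.

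### 4.1 The Optimal Price

Confining the gradient sum costs a multiple of the negative log-probability that a fair random walk stays confined.

**Theorem 6.** *Fix $\mu>0$ and $0<a<G$. For some $r>0$, there are i.i.d. scalar losses, independent of the features, that satisfy (C1)–(C3) and have the following property. Given exogenous features and Borel sets $K_1,\dots,K_T$, let*
$$\Pi=\operatorname{Prob}\Big(G\sum_{\tau\le t}\xi_\tau x_\tau\in K_t\ \text{ for all }t\le T\Big).$$
*If an algorithm has $s_t\in K_t$ for all $t\le T$ with probability at least $1-\delta$, then*
$$\mathbf ER_T\ge\frac{G^2-a^2}\mu\Big((1-\delta)\ln\frac1\Pi-\ln2\Big).$$

**Corollary 7.** *Fix $K$, the constants in (C1)–(C3), and a known i.i.d. feature law with $\Sigma=\mathbf Ex_tx_t^T\succ0$. Let $T\to\infty$ with $b/\ln T\to\infty$ and $b^2/T\to0$, and put*
$$\Delta=\frac{G^4\lambda(K,\Sigma)}{2\mu}\cdot\frac T{b^2}.$$

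*(a) Some algorithm keeps $s_t\in bK$ for all $t\le T$ with probability tending to one, and has $\mathbf ER_T\le(1+o(1))\Delta$.*

*(b) On the losses of Theorem 6, every algorithm that achieves this confinement has $\mathbf ER_T\ge(1-a^2/G^2-o(1))\Delta$.*

Both results are proved in Appendix D. The quantity $\Delta$ does not depend on $a$, which may be arbitrarily small. Hence no smaller constant is valid for the whole class, for any such $K$ and feature law. The case $n=1$, $x_t=1$, $K=[-1,1]$ has $\lambda=\pi^2/4$, so the constant $\pi^2/8$ in Theorem 1 and Corollary 4 is also optimal.

### 4.2 The Role of the Assumptions

The order $T/b^2$ is already necessary for least squares. Moreover, neither curvature nor the assumption on the features can simply be dropped.

**Proposition 8.**

*(a) Let $f_t(w)=(w-\xi_t)^2/2$ on $\mathbf R$. If $|s_t|\le b$ surely for all $t\le T$, then $\mathbf ER_T\ge T/(8b^2)-1/4$.*

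*(b) There are losses on $\mathbf R$, chosen in response to $w_t$, that satisfy (C1)–(C3) with $\mu=0$ and $a=G$ and have the following property. If $\max_{t\le T}|s_t|\le b$ with probability at least $1-\delta$, then*
$$\mathbf ER_T\ge\frac r{2b}\big((1-\delta)G^2T-(b+G)^2\big).$$

*(c) Consider least squares with $n=2$ and unannounced features. For every algorithm with integrable predictions, some fixed sequence with $\|x_t\|=|y_t|=1$ gives $\mathbf E\|s_T\|\ge\sqrt T$.*

**Proof.** (a) We have
$$\mathbf E_ts_t^2-s_{t-1}^2\ge1-2b|w_t|\ge\tfrac12-2b^2w_t^2.$$
Since $\mathbf ER_T=\frac12\sum_t\mathbf Ew_t^2$, summing gives $b^2\ge T/2-4b^2\mathbf ER_T$.

(b) Use $f_t(w)=G\xi_tw$ if $|w_t|<r$, and $f_t(w)=G|w|$ otherwise. Let $\tau$ be the first time that $|s_t|>b$, capped at $T$. Let $Q$ count the rounds of the second kind up to $\tau$. Summing the increments of $s_t^2$ gives
$$(b+G)^2\ge\mathbf Es_\tau^2\ge G^2\mathbf E\tau-2Gb\,\mathbf EQ.$$
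Now use $\mathbf E\tau\ge(1-\delta)T$ and $\mathbf ER_T\ge Gr\,\mathbf EQ$.

(c) Having fixed the earlier examples, choose a unit vector $x_t\perp\mathbf Es_{t-1}$. Then choose $y_t=\pm1$ with $|\mathbf Ep_t-y_t|\ge1$. Each round increases $\|\mathbf Es_t\|^2$ by at least one, and Jensen's inequality finishes the proof. ∎

## 5. Related Work

Algorithm 1 has the form of the dual averaging method of Nesterov (2009), and the question comes from the joint bound of Xiao (2010). Xiao's bound needs no restoring condition, so our assumptions differ from his. Ours follow the work on gradient equilibrium by Angelopoulos et al. (2025), who also apply it to correcting a black-box predictor. Lee et al. (2026) show that gradient equilibrium is equivalent to Blackwell approachability. Romano et al. (2026) use momentum to reduce the volatility of the iterates at nearly the same equilibrium error.

For quantile losses, the dual average is the coverage error of online conformal prediction (Gibbs and Candès, 2021). Angelopoulos et al. (2024) trade this error against convergence by decreasing the stepsize. The closest precursor of Algorithm 1 is conformal PID control (Angelopoulos et al., 2023). It adds to a forecast a saturating function of the accumulated error, with the tangent as one choice, and guarantees coverage. Theorem 1 identifies a gain for which such a rule also has optimal extra loss, and covers vector decisions.

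A small value of $\|\bar g_T\|_\infty$ is known as multiaccuracy (Kim et al., 2019), or as group-conditional coverage for quantiles (Ramalingam et al., 2025). For general overlapping groups and adversarial outcomes, the dimension-free or nearly dimension-free guarantees known to us are of order $T^{-1/2}$ at best. Theorem 3 goes below this rate for exogenous features and determines the cost of doing so.

Several ingredients come from vector balancing, where the algorithm chooses the signs itself:

- The orthogonality argument of Proposition 8(c) is classical in balancing games (see Spencer, 1977).
- Backward recursion over convex sets appears in Banaszczyk (1998) and Kulkarni et al. (2024).
- Linear feedback and comparison in the convex order appear in Alweiss et al. (2021).
- Exact preservation of a reference law appears in Liu et al. (2022).
- Smirnov and Vershynin (2026) use Fisher information to bound the number of steps that must be discarded to confine a random walk, with a dimension-free bound for the cube.

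In our problem an adversary chooses the gradients, and the learner influences them only through its predictions. Lemma 9 connects the two settings.

The control interpretation of the principal eigenvalue is due to Holland (1977). Potential-based reductions are standard in online learning (Rakhlin et al., 2012), as is playing a discrete derivative (Harvey et al., 2020). Lemma 10 uses the heat-flow transport argument of Otto and Villani (2000). Lemma 11 is a special case of a theorem of Hargé (2004). The small-deviation estimate in Appendix D is of the type proved by Mogul'skii (1974). We include proofs of the forms that we need.

## 6. Discussions

The order $T/b^2$ has a simple explanation. A random walk takes about $b^2$ rounds to travel a distance $b$, so a drift of order $1/b$ confines it. Under curvature, the loss from this drift is quadratic in its size. Lemma 9 shows that adversarial outcomes are essentially no harder to control than this walk.

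The results have three limitations. First, evaluating (3) directly can take exponential time, and we do not obtain the optimal constant of Theorem 3 efficiently. Second, Theorem 3 needs the feature law. Theorem 1 covers unknown distributions when the expected loss satisfies its vector conditions, but we have no dimension-free $\ell_\infty$ result for an unknown law. Third, our constants are sharp for the class (C1)–(C3). For least squares alone, we determine only the order.

## Appendix A. Proof of Theorem 1

Let $\psi_t$ be the inverse of $h_t'$ on $[0,h_t'(r)]$, extended by the constant $r$. Put $V_t(s)=\int_0^{\|s\|}\psi_t$. Then $d_t=-\nabla V_t(s_{t-1})$. Since $\rho_t$ is nonincreasing in $t$, so are $k_t$, $\psi_t$ and $V_t$.

### A.1 Bounding the Regret

The function $\kappa(z)=k_t(\psi_t(z))$ is nondecreasing. It bounds $\psi_t'(z)$, and therefore also $\psi_t(z)/z$. These two quantities are the eigenvalues of $\nabla^2V_t$ at radius $z$. Hence $\nabla V_t$ is $\kappa(z)$-Lipschitz on the ball of radius $z$. Almost everywhere,
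$$(\ln\kappa)'\le\sup_yk_t'(y)\le\frac{2\varepsilon}G,$$
so $\kappa(z+G)\le\theta\kappa(z)$. It follows that
$$\begin{aligned}
V_t(s_t)&\le V_t(s_{t-1})-\langle d_t,g_t\rangle+\tfrac12\theta G^2k_t(\|d_t\|)\\
&\le V_t(s_{t-1})-\langle d_t,g_t\rangle+\rho_t+\tfrac\mu2\|d_t\|^2.
\end{aligned}$$
Adding (C2) gives
$$\mathbf E_t\big[R_t+V_t(s_t)\big]\le R_{t-1}+V_t(s_{t-1})+\rho_t.$$
Sum over $t$, using $0\le V_{t+1}\le V_t$ and $V_1(0)=0$. This proves (a) and its deterministic version.

### A.2 Bounding the Dual Average

Splitting the integral $h_t'(r)=\int_0^r dy/k_t(y)$ at $\varepsilon G/\mu$ and using (1),
$$h_t'(r)\le\int_0^\infty\frac{\theta G^2\,dy}{2\rho_t+\mu y^2}+\frac{\theta\mu r}{\varepsilon^2}\le b_t+\frac{30G}{\varepsilon^2}.$$
Let $z_t=b_t+30G/\varepsilon^2+G^2/a$. If $\|s_{t-1}\|\ge z_t$, then $d_t=-rs_{t-1}/\|s_{t-1}\|$, and (C3) gives
$$\mathbf E_t\|s_t\|\le\|s_{t-1}\|+\frac{\langle s_{t-1},\mathbf E_tg_t\rangle}{\|s_{t-1}\|}+\frac{G^2}{2\|s_{t-1}\|}\le\|s_{t-1}\|-\frac a2. \tag{5}$$
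In the deterministic case, induction yields $\|s_t\|\le z_t+G$. This completes (c).

In general, $\|s_t\|$ changes by at most $G$ per round. By (5) and Hoeffding's lemma, $\exp(a\|s_t\|/G^2)$ is a supermartingale during rounds with $\|s_{t-1}\|\ge z_t$.

Consider a time $\tau$ with $\|s_{\tau-1}\|<z_\tau$, so that $\|s_\tau\|\le z_\tau+G$. Stop the process at the first $t\ge\tau$ with $\|s_t\|<z_{t+1}$. By Ville's inequality, the stopped norm exceeds
$$z_\tau+G+\frac{G^2}a\ln\frac{\tau(\tau+1)}\delta$$
with probability at most $\delta/(\tau(\tau+1))$. Every time $t$ belongs to such an excursion with $\tau\le t$. A union bound over $\tau$ proves (b). ∎

## Appendix B. Proof of Theorem 3

We first replace the adversary by a controlled random walk. We then show that a cheap control keeps this walk below a fixed law in the convex order.

### B.1 Removing the Adversary

**Lemma 9.** *Let $V_t$ be convex. For every $|u|\le a$ and $G'\ge G+|u|$, Algorithm 2 satisfies*
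$$\mathbf E_t\big[\ell_t(p_t)-\ell_t(m_t)+V_t(s_t)\big]\le\frac{u^2}{2\mu}+\mathbf E_\xi V_t\big(s_{t-1}+(u+G'\xi)x_t\big).$$
*In the deterministic case, this holds without $\mathbf E_t$.*

**Proof.** Let $q(e)=V_t(s_{t-1}+ex_t)$. Its chord over $[-G,G]$ is $A+c_te$, where $A=(q(G)+q(-G))/2$. By convexity and (C2), the left side is at most
$$A+(c_t+d_t)\mathbf E_te_t-\tfrac\mu2d_t^2.$$

We claim that $(c_t+d_t)\mathbf E_te_t\le(c_t+d_t)u$. If $|c_t|\le r$, both sides vanish. If $c_t<-r$, then $d_t=r$ and $c_t+d_t<0$, while (C3) gives $\mathbf E_te_t\ge a\ge u$. The case $c_t>r$ is symmetric.

Since $d_tu-\mu d_t^2/2\le u^2/(2\mu)$, the left side is at most $A+c_tu+u^2/(2\mu)$. Finally, $[u-G',u+G']$ contains $[-G,G]$, so the chord of $q$ over the larger interval is at least $A+c_tu$ at $u$. That is, $A+c_tu\le\mathbf E_\xi q(u+G'\xi)$. ∎

Apply the lemma with $G'=(1+\varepsilon)G$ and minimize over $|u|\le\varepsilon G$. The right side becomes $W_t(s_{t-1})$. Exogeneity gives
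$$\mathbf EV_t(s_t)=\mathbf EP_t(s_t)+\mathbf EW_{t+1}(s_t).$$
Summing over $t$, we obtain
$$\mathbf E\Big[R_T+\sum_{t=1}^TP_t(s_t)\Big]\le\mathbf EW_1(0). \tag{6}$$
Under the assumptions of part (c), this holds without expectations.

### B.2 A Law That Can Be Preserved Cheaply

Let $Y$ have density $\varphi^2$ and be independent of all Gaussian vectors below. Then $Y\in K$ and $\mathbf EY=0$. The next lemma removes some Gaussian variance in direction $x$ by moving only along $x$.

**Lemma 10.** *Let $\|x\|\le1$, $b>0$ and $0<\sigma^2\le\gamma^2/2$, and let $X=bY+\gamma Z$. There is a real random variable $U$, a function of $X$, such that $X+Ux$ has the law of $bY+\mathcal N(0,\gamma^2I-\sigma^2xx^T)$, and*
$$\mathbf EU^2\le\frac{\sigma^4x^TJ_\varphi x}{b^2},\qquad \mathbf Ee^{\beta U}\le\exp\Big(\frac{\beta^2\sigma^4}{4\gamma^2}\Big)\quad(\beta\in\mathbf R).$$

**Proof.** For $0\le\tau\le\sigma^2$, let $C_\tau=\gamma^2I-\tau xx^T$ and $N_\tau\sim\mathcal N(0,C_\tau)$. Let $q_\tau$ be the density of $H_\tau=bY+N_\tau$, and set $\nu_\tau=\frac12\langle x,\nabla\ln q_\tau\rangle$. Then
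$$\partial_\tau q_\tau=-\tfrac12\langle x,\nabla\rangle^2q_\tau=-\operatorname{div}(q_\tau\nu_\tau x).$$
The field $\nu_\tau$ is smooth and uniformly Lipschitz, because $Y$ is bounded and
$$\nabla^2\ln q_\tau(z)=-C_\tau^{-1}+C_\tau^{-1}\operatorname{Cov}(bY\mid H_\tau=z)\,C_\tau^{-1}.$$
Hence the solution of $\dot X_\tau=\nu_\tau(X_\tau)x$ with $X_0=X$ has density $q_\tau$. Take $U=\int_0^{\sigma^2}\nu_\tau(X_\tau)\,d\tau$.

Differentiating either factor of the convolution $q_\tau$ gives two representations:
$$\nu_\tau(H_\tau)=\mathbf E\Big[\frac{\langle x,\nabla\varphi(Y)\rangle}{b\,\varphi(Y)}\,\Big|\,H_\tau\Big]=-\frac12\mathbf E\big[x^TC_\tau^{-1}N_\tau\mid H_\tau\big].$$
The first is valid because the zero extension of $\varphi^2$ lies in $W^{1,1}(\mathbf R^n)$. It implies $\mathbf E\nu_\tau(X_\tau)^2\le x^TJ_\varphi x/b^2$.

In the second, $x^TC_\tau^{-1}N_\tau$ is centered Gaussian with variance at most $2/\gamma^2$. It implies $\mathbf Ee^{\beta\nu_\tau(X_\tau)}\le e^{\beta^2/(4\gamma^2)}$. Jensen's inequality over $\tau$ now gives both claims. ∎

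A fair step can then replace the variance that was removed.

**Lemma 11.** *Suppose $(1+\varepsilon)^2k^2\le\varepsilon\gamma^2$, and let $c^2=\gamma^2-(1+\varepsilon)k^2$. For a scalar standard Gaussian $Z$, we have $cZ+k\xi\preceq\gamma Z$.*

**Proof.** The density of $cZ+k\xi$ is proportional to $e^{-y^2/(2c^2)}\cosh(ky/c^2)$. The logarithm of its ratio to the density of $\gamma Z$ has second derivative at most
$$\frac1{\gamma^2}-\frac1{c^2}+\frac{k^2}{c^4}=\frac{k^2\big((1+\varepsilon)^2k^2-\varepsilon\gamma^2\big)}{\gamma^2c^4}\le0.$$
The ratio is even, so it is nonincreasing in $|y|$. The even part of a convex function is nondecreasing in $|y|$. By Chebyshev's association inequality, the two have nonpositive covariance under the law of $\gamma Z$. This is the claim. ∎

### B.3 Bounding the Initial Potential

Set $\sigma^2=(1+\varepsilon)^3G^2$. Then $\sigma^2\le\gamma^2/2$ and $\sigma^2/\gamma=\varepsilon G/\sqrt\Lambda$. Let $S_t=b_tY+\gamma Z$, independently of the features. Since $Y$ and $Z$ are centered and $b_t$ is nondecreasing,
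$$0\preceq S_1\preceq S_2\preceq\cdots\preceq S_T. \tag{7}$$

Condition on $x_1,\dots,x_t$, and let $U_t$ be given by Lemma 10 for $S_t$ and $x_t$. Apply Lemma 11, with $k=(1+\varepsilon)G\|x_t\|$, to the Gaussian component along $x_t$. This component is independent of $Y$ and of the orthogonal component. We obtain
$$S_t+\big(U_t+(1+\varepsilon)G\xi\big)x_t\preceq S_t.$$

Let $\tilde U_t$ be the projection of $U_t$ onto $[-\varepsilon G,\varepsilon G]$. Using $u=\tilde U_t$ in (3), together with the Lipschitz bound on $V_t$, gives
$$\mathbf EW_t(S_t)\le\frac{\mathbf E\tilde U_t^2}{2\mu}+TM\,\mathbf E(|U_t|-\varepsilon G)_++\mathbf EP_t(S_t)+\mathbf EW_{t+1}(S_t). \tag{8}$$

The two middle terms are small. Using $y_+\le e^{\beta y}/\beta$ with $\beta=2\Lambda/(\varepsilon G)$, Lemma 10 gives
$$\mathbf E(|U_t|-\varepsilon G)_+\le\frac2\beta e^{-2\Lambda+\Lambda}\le Ge^{-\Lambda}.$$
The norm $\|\cdot\|_K$ is 1-Lipschitz, so Gaussian concentration gives $\operatorname{Prob}(\|Z\|_K>\omega_K+y)\le e^{-y^2/2}$. Therefore
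$$\mathbf EP_t(S_t)\le M\gamma\int_{\sqrt{2\Lambda}}^\infty e^{-y^2/2}dy\le\frac{M\gamma e^{-\Lambda}}{\sqrt{2\Lambda}}\le\frac{6MG}\varepsilon e^{-\Lambda}.$$
Over all rounds, these terms total at most $7T^2MGe^{-\Lambda}/\varepsilon=G^2/\mu$. Combining (7) and (8),
$$\mathbf EW_1(0)\le\frac1{2\mu}\sum_{t=1}^T\mathbf E\tilde U_t^2+\frac{G^2}\mu. \tag{9}$$

### B.4 Conclusion

Since $P_t\ge0$ and $\tilde U_t^2\le U_t^2$, part (a) follows from (6), (9) and Lemma 10.

For part (b), use $\tilde U_t^2\le G^2$ instead. By (1), (6) and (9),
$$\mathbf E\sum_{t=1}^TP_t(s_t)\le\frac{G^2}\mu\Big(\frac T2+1+4T\Big)\le\delta MG.$$
If $\|s_t\|_K>b_t+F+G$ for some $t$, the sum exceeds $MG$. By Markov's inequality this has probability at most $\delta$. Also, $F+G\le(13G/\varepsilon)(\Lambda+\omega_K\sqrt\Lambda)$.

In the setting of part (c), inequality (6) holds on every run. The bound in (a) is then deterministic, and $\sum_tP_t(s_t)\le\delta MG<MG$ always. ∎

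## Appendix C. Proof of Theorem 5

The assumption on $b$ gives $\eta\le1$ and $\eta b\le a$. For every $z$,
$$\|B_tz\|^2\le\|z\|^2-\eta\langle x_t,z\rangle^2. \tag{10}$$
Since $v_{t-1}=B_tv_t$, telescoping (10) shows that $\sum_{j\le\tau}\langle v_j,x_j\rangle^2\le1/\eta$ for every test.

We prove by induction that
$$R_t+V_t(s_t)\le\frac{G^2}\mu(1+2\eta t). \tag{11}$$
At $t=0$ this is an equality.

Whenever (11) holds at a time $t\ge1$, inequality (1) shows that every test $(t,v)$ satisfies $\Phi_t^{t,v}(s_t)\le7NT$. Hence
$$\langle v,s_t\rangle\le\frac{\Lambda'}\alpha+\frac{2\alpha G^2}\eta=b. \tag{12}$$

Now assume (11) at time $t-1$, and let $u=-\eta\langle x_t,s_{t-1}\rangle$. By (12), or by $s_0=0$ when $t=1$, we have $|u|\le\eta b\le a$. Thus Lemma 9 applies with $G'=2G$, and $s_{t-1}+ux_t=B_ts_{t-1}$.

For the quadratic part of the potential, (10) gives
$$\frac{u^2}{2\mu}+\frac\eta{2\mu}\mathbf E_\xi\|B_ts_{t-1}+2G\xi x_t\|^2\le\frac\eta{2\mu}\|s_{t-1}\|^2+\frac{2\eta G^2}\mu.$$
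For each test with $\tau\ge t$, the inequality $\cosh y\le e^{y^2/2}$ gives
$$\mathbf E_\xi\Phi_t^{\tau,v}(B_ts_{t-1}+2G\xi x_t)\le\Phi_{t-1}^{\tau,v}(s_{t-1}).$$
The tests with $\tau=t-1$ contribute nonnegative terms to $V_{t-1}$. So (11) holds at time $t$.

The regret bound follows from (11) and $V_t\ge0$. The bound on $\|s_t\|_\infty$ follows from (12). ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 6

Let $\kappa=\mu G/(G^2-a^2)$, and define $r$ by $G\tanh(\kappa r)=a$. Take $\ell_t(p)=G|p-y_t|$, where the $y_t$ are i.i.d. with
$$\operatorname{Prob}(y_t\le p)=\tfrac12\big(1+\tanh(\kappa p)\big).$$
Then
$$\mathbf E_te_t=G\tanh(\kappa p_t),\qquad \mathbf E_t\big[\ell_t(p_t)-\ell_t(0)\big]=\frac G\kappa\ln\cosh(\kappa p_t).$$
On $[-r,r]$, the expected loss has second derivative at least $G\kappa(1-a^2/G^2)=\mu$. Hence (C1)–(C3) hold.

A random sign with mean $\tanh z$ has relative entropy $z\tanh z-\ln\cosh z$ with respect to a fair sign. This is at most $\ln\cosh z$. Indeed, $2\ln\cosh z-z\tanh z$ is even, vanishes at zero, and has derivative $\tanh z-z\operatorname{sech}^2z\ge0$ for $z\ge0$.

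Let $\mathbb Q$ be the law of $(x_t,e_t/G)_{t\le T}$, and let $\mathbb P$ be the law of $(x_t,\xi_t)_{t\le T}$. The features have the same conditional laws under both. The chain rule and convexity of relative entropy give
$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le\sum_{t=1}^T\mathbf E\ln\cosh(\kappa p_t)=\frac\kappa G\,\mathbf ER_T.$$
The confinement event has probability at least $1-\delta$ under $\mathbb Q$, and probability $\Pi$ under $\mathbb P$. By data processing,
$$\operatorname{KL}(\mathbb Q\|\mathbb P)\ge(1-\delta)\ln(1/\Pi)-\ln2.$$
Finally, $G/\kappa=(G^2-a^2)/\mu$. ∎

### D.2 Proof of Corollary 7

For (a), apply Theorem 3 with the principal eigenfunction, $\delta=1/T$ and $\varepsilon=\sqrt{(\ln T)/b}$. The additive term in Theorem 3(b) is $o(b)$. Take $b_t$ equal to $b$ minus this term. The term $G^2/\mu$ in Theorem 3(a) is $o(\Delta)$, because $T/b^2\to\infty$.

For (b), we estimate $\Pi$ with $K_t=bK$. Brownian motion with covariance $\Sigma$, started anywhere in $K$, stays in $K$ until time $H\ge1$ with probability at most $Ce^{-\lambda H/2}$. Here $\lambda=\lambda(K,\Sigma)$, and $C$ does not depend on $H$. This holds because the density at time one is bounded, and the killed semigroup has $L^2$-norm $e^{-\lambda t/2}$ at time $t$. By convexity, staying in $K$ and staying in its interior differ by a null event.

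Fix $H$ and let $j=\lceil Hb^2/G^2\rceil$. Apply Donsker's theorem and the portmanteau theorem along convergent sequences of rescaled starting points in $K$. For large $b$, uniformly over starting points in $bK$, the walk stays in $bK$ for $j$ steps with probability at most $2Ce^{-\lambda H/2}$. The Markov property then gives
$$\ln\frac1\Pi\ge\Big\lfloor\frac Tj\Big\rfloor\Big(\frac{\lambda H}2-\ln(2C)\Big).$$
Letting first $T\to\infty$ and then $H\to\infty$, we obtain
$$\ln\frac1\Pi\ge(1-o(1))\frac{G^2\lambda T}{2b^2}.$$
Theorem 6 completes the proof. ∎
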